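\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sml}{\mathcal{S}_{\mu,L}}
\newcommand{\Schi}{\mathcal{S}^{\chi}_{\mu,L}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\Large\bf Optimal Acceleration of Stochastic Momentum Methods\\ in Wasserstein Distances Beyond Quadratics
\end{center}
\begin{center}
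Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
On a quadratic with condition number $\kappa$, stochastic momentum methods approach their stationary distribution on a time scale $\sqrt\kappa$, whatever the noise, while stochastic gradient descent (SGD) needs time $\kappa$. We determine how much of this acceleration is possible for non-quadratic objectives. Suppose the Hessian lies between $H$ and $\chi H$ for some unknown matrix $H$. This scale of classes runs from the quadratics ($\chi=1$) to all smooth strongly convex functions ($\chi=\kappa$). We find the optimal worst-case linear rate in the $p$-Wasserstein distance exactly, and show that the corresponding time scale is, up to absolute constants,
\[
\kappa^{\theta},\qquad \theta=\frac{\pi/2}{\pi-\arcsin\frac{\chi-1}{\chi+1}} .
\]
Hence a polynomial speed-up over SGD is possible for every fixed $\chi$, in every dimension, with no restriction on the size of the noise. An explicit method attains this order, and no adaptive or randomized gradient-span method contracts at a better rate. The heavy ball and Nesterov methods cannot attain it: for fixed $\chi>1$, order $\log\kappa$ momentum buffers are necessary and sufficient for a polynomial speed-up. We also treat mini-batch noise and bound the expected suboptimality.
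\end{abstract}

\section{Introduction}

Fitting a linear model, like many other tasks in statistics and machine learning, means minimizing a smooth convex function whose gradient can only be estimated. The usual remedy for ill-conditioning is momentum, as in the \emph{heavy ball} (HB) method \cite{polyak} and the \emph{accelerated gradient} (AG) method \cite{nesterov}. With exact gradients, AG solves a strongly convex problem of condition number $\kappa$ to accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps. Gradient descent takes $O(\kappa\log(1/\epsilon))$ steps.

When the parameters are constant and the noise persists, the iterates form a Markov chain, and one asks how fast their law settles. For SGD, Dieuleveut, Durmus and Bach \cite{ddb} proved convergence in Wasserstein distance on the time scale $\kappa$. Can, G\"urb\"uzbalaban and Zhu \cite{cgz} asked whether momentum shortens this time. For quadratics they showed that it does: the time scale becomes $\sqrt\kappa$ for all additive i.i.d.\ noise with a finite $p$-th moment \cite[Theorems 7 and 11]{cgz}. Their accelerated bound for non-quadratic objectives \cite[Proposition 14]{cgz} assumes that the noise has a positive density and a variance below a threshold that depends on that density.

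Later work has not closed the gap between these two cases. Wu \cite{wu} and Lee, Zummo and Wu \cite{lzw} prove geometric contraction of stochastic AG and HB on general strongly convex objectives under weak moment conditions. Their explicit conditions for general objectives call for small steps, and the accelerated rate in \cite{lzw} is for quadratics. In the other direction, AG can be exponentially sensitive to its starting point \cite{ak}, and samplers with heavy ball structure do not accelerate on the full strongly convex class \cite{bourabee,sharma}, just as HB itself does not \cite{gtd}. Leaving aside small perturbations of quadratics, we know of no earlier result that beats the order $\kappa$ on non-quadratic objectives without restricting the noise.

\textbf{Contributions:} We measure how far $f$ is from quadratic by a number $\chi$ such that $H\preceq\nabla^2f(x)\preceq\chi H$ for all $x$. The matrix $H$ is arbitrary and is not known to the algorithm. This is a form of the Hessian stability studied in \cite{ksj}. For a linear model, $\chi$ depends only on the loss, while the data can make $\kappa$ arbitrarily large.

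First, we compute the exact worst-case Wasserstein rate of every constant-parameter momentum method on this class (Theorem \ref{thm:exact}). It equals the worst rate of the method on scalar quadratics whose curvature ranges over a set $\Omega$ of \emph{complex} numbers. Although every Hessian is symmetric, i.i.d.\ noise can make each of these complex curvatures appear.

Second, we identify the best rate $\rho_\star$ and show that $1-\rho_\star$ is of order $\kappa^{-\theta}$ (Theorem \ref{thm:opt}). For example, $\theta=3/5$ when $\chi=3$, and $\theta\approx0.72$ when $\chi=10$. No gradient-span method has a better contraction rate, even with schedules, restarts, adaptivity or randomization (Theorem \ref{thm:span}).

Third, we give an explicit method of the optimal order (Theorem \ref{thm:frac}). We also find the best order achievable with any fixed number of stored vectors (Theorem \ref{thm:memory}). For fixed $\chi>1$, HB and AG gain at most a constant factor over SGD, however they are tuned. Finally, we extend the explicit method to mini-batch noise and bound its expected suboptimality (Theorem \ref{thm:batch}).

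Several tools are borrowed. The upper bounds use the small-gain argument behind the circle criterion \cite{zames}, applied to algorithms in the spirit of \cite{lrp}. The limits of such certificates on the full strongly convex class were studied in \cite{ls}. The link between optimal rates and exterior conformal maps is classical for nonsymmetric linear systems \cite{env,dtt} and has been used for games \cite{azizian}. Our filter is the geometric pole--zero approximation of a fractional power \cite{oustaloup}, and several momentum buffers were used in \cite{lucas}. The closest algorithm is Yarotsky's corner gradient descent \cite{yarotsky}. It uses a fractional power to improve sublinear rates on quadratics with power-law spectra, where finite stationary memory does not help \cite{yv}. What is new here is the reduction of the non-quadratic stochastic problem to $\Omega$, with matching lower bounds, and the resulting optimal exponent and memory requirements.

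\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_Q^2=x^TQx$, and $\spr$ for the spectral radius. The class $\Sml$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. For $p\ge1$, $\W_p$ is the $p$-Wasserstein distance. It is a complete metric on the set $\mathcal P_p$ of laws with finite $p$-th moment \cite{villani}. We identify $\CC$ with $\R^2$ when convenient.

\subsection{Objectives with stable Hessians}

Fix $1<\chi\le\kappa$ and set
\[
\delta=\frac{\chi-1}{\chi+1},\qquad \varphi=\arcsin\delta,\qquad
\theta=\frac{\pi}{2(\pi-\varphi)},\qquad J=\Big[\frac{\mu}{1-\delta},\frac{L}{1+\delta}\Big].
\]
A $C^1$ function $f:\R^d\to\R$ belongs to $\Schi$ if there is a symmetric matrix $Q$ with spectrum in $J$ such that
\begin{equation}\label{eq:class}
\|\nabla f(x)-\nabla f(y)-Q(x-y)\|_{Q^{-1}}\le\delta\|x-y\|_Q\qquad\text{for all }x,y.
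\end{equation}
For $C^2$ functions this says that $\mu I\preceq H\preceq\nabla^2f(x)\preceq\chi H\preceq LI$ with $H=(1-\delta)Q$. The class contains every quadratic in $\Sml$, and it equals $\Sml$ when $\chi=\kappa$. A typical member is
\begin{equation}\label{eq:glm}
f(x)=\frac1S\sum_{i=1}^S\ell_i(\mathbf a_i^Tx),\qquad |\ell_i''-1|\le\delta,\qquad Q=\frac1S\sum_{i=1}^S\mathbf a_i\mathbf a_i^T .
\end{equation}
To the class we attach the compact convex set
\[
\Omega=\bigcup_{\lambda\in J}\{\zeta\in\CC:|\zeta-\lambda|\le\delta\lambda\}.
\]
The union $\Omega^\circ$ of the corresponding open discs is open, convex and dense in $\Omega$.

\subsection{Momentum methods}

A \emph{momentum method} $\M$ with \emph{memory} $n$ is given by $A\in\R^{n\times n}$, $B\in\R^{n\times1}$ and $C\in\R^{1\times n}$. It stores $n$ vectors, stacked as $\xi_k\in\R^{nd}$, and iterates
\[
y_k=(C\otimes I_d)\xi_k,\qquad \hat g_k=\nabla f(y_k)+\varepsilon_{k+1},\qquad
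\xi_{k+1}=(A\otimes I_d)\xi_k-(B\otimes I_d)\hat g_k .
\]
Until Section \ref{sec:batch}, the $\varepsilon_k$ are i.i.d.\ and independent of $\xi_0$. We write $\nu_k=\law(\xi_k)$. For a law $\pi$ of the state, $\pi^y$ is the corresponding law of $y$. The transfer function of $\M$ is
\[
K(z)=C(zI-A)^{-1}B=\frac{N(z)}{D(z)},\qquad D(z)=\det(zI-A).
\]
SGD, HB and AG with stepsize $\alpha$ and momentum $\beta$ have, respectively,
\[
K(z)=\frac{\alpha}{z-1},\qquad \frac{\alpha z}{(z-1)(z-\beta)},\qquad \frac{\alpha((1+\beta)z-\beta)}{(z-1)(z-\beta)}.
\]
We require $D(1)=0$, so that minimizers give fixed points. We also require that no state is redundant, that is, $N$ and $D$ are coprime. Equivalently, $(A,B,C)$ is controllable and observable. Every real rational function that vanishes at $\infty$ and has a pole at $1$ arises in this way. There is a vector $v_*$ with $Av_*=v_*$ and $Cv_*=1$, and the method starts \emph{at rest} at $y_0$ if $\xi_0=v_*\otimes y_0$.

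On a scalar quadratic of curvature $\zeta$, the iteration matrix is $F_\zeta=A-\zeta BC$, with characteristic polynomial $D+\zeta N$. We allow $\zeta$ to be complex and define
\[
\rho(\M)=\max_{\zeta\in\Omega}\spr(F_\zeta).
\]
This number is positive because $N\not\equiv0$. By coprimality,
\begin{equation}\label{eq:omit}
\rho(\M)\le r\quad\Longleftrightarrow\quad -1/K(z)\notin\Omega\ \text{ whenever }|z|>r .
\end{equation}

\section{Exact rates in Wasserstein distances}\label{sec:exact}

\subsection{Linear convergence of a given method}

Our first result shows that $\rho(\M)$ is the worst-case rate at which $\M$ reaches equilibrium. All proofs are in the appendices.

\begin{theorem}\label{thm:exact}
Let $\M$ be a momentum method and $\rho=\rho(\M)$.

(a) Suppose $\rho<1$. Let $f\in\Schi$, and let the noise have a finite $p$-th moment for some $p\ge1$. Then there is a unique stationary distribution $\pi$. It lies in $\mathcal P_p$, and for all $\nu_0\in\mathcal P_p$,
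\begin{equation}\label{eq:upper}
\W_p(\nu_k,\pi)\le c\,(k+1)\rho^k\,\W_p(\nu_0,\pi),
\end{equation}
where $c$ depends only on $\M,\mu,L,\chi$. If the method starts at rest at a point $y_0$, then
\begin{equation}\label{eq:rest}
\W_p(\law(y_k),\pi^y)\le\frac{(k+1)\rho^{k+1}}{\delta\mu(1-\rho)^2}\,\big(\E\|\hat g_0\|^p\big)^{1/p}.
\end{equation}

(b) Let $0<r<\min\{\rho,1\}$ and $\sigma>0$. There are $f\in\Schi$ on $\R^3$, a centered noise law with $\|\varepsilon_k\|\le\sigma$, two initial states and $c>0$ such that the two chains satisfy
\[
\W_1(\law(y_k),\law(y_k'))\ge c\,r^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

In (b), the function and the noise do not depend on $k$. So the two chains cannot approach a common limit at a rate better than $r$. Since $\sigma$ is arbitrary, a bound on the size of the noise does not by itself improve the rate.

\subsection{The optimal rate}

Let $\Psi(w)=-c_*w+c_0+c_1w^{-1}+\cdots$, with $c_*>0$, be the conformal map from $\{|w|>1\}$ onto $\CC\setminus\Omega$. By symmetry its coefficients are real, and it maps $(1,\infty)$ onto $(-\infty,\mu)$. Define
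\[
\rho_\star=1/\Psi^{-1}(0)\in(0,1).
\]

\begin{theorem}\label{thm:opt}
The infimum of $\rho(\M)$ over all momentum methods equals $\rho_\star$. For all $1<\chi\le\kappa$,
\begin{equation}\label{eq:opt}
\frac{\kappa^\theta-1}{\kappa^\theta+1}\ \le\ \rho_\star\ \le\ 1-\frac{1}{400\,\kappa^\theta}.
\end{equation}
\end{theorem}

As $\chi\downarrow1$, the set $\Omega$ shrinks to $[\mu,L]$, for which the same definition gives Polyak's rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. This is the rate of \cite[Theorem 11]{cgz}. For $\chi=\kappa$, the set is a disc and $\rho_\star=\frac{\kappa-1}{\kappa+1}$ is the rate of SGD.

We next allow much more general algorithms. A \emph{span method} generates
\[
y_k=y_0-\sum_{j<k}h_{k,j}\,\hat g_j .
\]
The real coefficients $h_{k,j}$ may be any measurable functions of the past values $f(y_i)$, the past inner products $\hat g_i^T\hat g_l$, and an independent random seed. We assume that the iterates have finite means. Examples are momentum methods started at rest, stepsize schedules, adaptive restarts, line searches and nonlinear conjugate gradients.

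\begin{theorem}\label{thm:span}
For every span method and every $k\ge1$, there are $f\in\Schi$ on $\R^{k+3}$ and points $y_0\ne y_0'$ such that, with exact gradients,
\[
\W_1(\law(y_k),\law(y_k'))>\tfrac12\,\rho_\star^k\,\|y_0-y_0'\| .
\]
If the $h_{k,j}$ are constants, the same holds under any prescribed i.i.d.\ noise on $\R^{k+3}$ with a finite mean.
\end{theorem}

As a consequence, a bound of the form \eqref{eq:upper} cannot have a rate below $\rho_\star$, even for isotropic Gaussian noise.

\begin{corollary}\label{cor:gauss}
Let $\M$ be a momentum method and $k\ge1$. Let the noise on $\R^{k+3}$ have a finite mean and full support. There is $f\in\Schi$ such that, for every stationary distribution $\pi\in\mathcal P_1$, some $\nu_0\in\mathcal P_1\setminus\{\pi\}$ satisfies
\[
\W_1(\nu_k,\pi)\ge\frac{\rho_\star^k}{3\|C\|\|v_*\|}\,\W_1(\nu_0,\pi).
\]
\end{corollary}

\section{Fractional momentum}\label{sec:frac}

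\subsection{Accelerated linear convergence of an explicit method}

The method passes the stochastic gradient through $m$ momentum buffers in series. Starting from $u_k^0=\hat g_k$, it computes
\begin{equation}\label{eq:method}
\begin{aligned}
u_k^j&=u_k^{j-1}+(\beta_j-\beta_j')v_k^j,\qquad v_{k+1}^j=\beta_jv_k^j+u_k^{j-1}\qquad(1\le j\le m),\\
y_{k+1}&=y_k-\alpha u_k^m .
\end{aligned}
\end{equation}
It has memory $m+1$ and uses one gradient per step. It is at rest when all buffers $v^j$ are zero. Given $h>0$, $\gamma\in(0,1)$ and $\omega_+\in(0,1/3]$, put
\[
\omega_-=\omega_+e^{-mh},\quad s_0=\omega_-\omega_+,\quad r=\frac{1-s_0}{1+s_0},\quad
a_j=\omega_-e^{(j-\frac{1+\gamma}2)h},\quad b_j=a_je^{\gamma h},
\]
and choose
\begin{equation}\label{eq:param}
\beta_j=r\,\frac{1-a_j}{1+a_j},\qquad \beta_j'=r\,\frac{1-b_j}{1+b_j},\qquad
\alpha=\frac{1+r}{15L}\prod_{j=1}^m\frac{1+b_j}{1+a_j}.
\end{equation}
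Together the buffers approximate a fractional integral of order $\gamma$ of the gradients. SGD corresponds to order $0$ and HB to order $1$.

\begin{theorem}\label{thm:frac}
Let $h\in(0,1]$ and
\[
\gamma=\frac{1-2\varphi/\pi}{1+5e^{-\pi^2/h}},\qquad \omega_+=\frac\gamma3,\qquad
m=\Big\lceil\frac{\log(25\gamma^2\kappa)}{(1+\gamma)h}\Big\rceil,\qquad T=\kappa^{1/(1+\gamma)} .
\]
Then the method \eqref{eq:method}--\eqref{eq:param} satisfies
\[
\rho(\M)\le r\le1-\frac1{400\,T},\qquad \theta\le\frac1{1+\gamma}\le\theta+\frac54e^{-\pi^2/h}.
\]
\end{theorem}

With $h=1$, at most $1+\log(25\kappa)$ buffers give an exponent within $10^{-4}$ of $\theta$. With $h=\pi^2/\log(e^{\pi^2}+\log\kappa)$, we get $T\le3.5\kappa^\theta$ from $O(\log\kappa\log\log\kappa)$ buffers. Write $G=(\E\|\hat g_0\|^p)^{1/p}$ and let $\epsilon\le G/\mu$. By \eqref{eq:rest}, the law of $y_k$ is then within $\epsilon$ of equilibrium in $\W_p$ after
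\[
O\Big(\kappa^\theta\log\frac{2\kappa G}{\delta\mu\epsilon}\Big)
\]
iterations. We have not optimized the constants.

\subsection{The role of memory}

Let $\rho_n$ be the infimum of $\rho(\M)$ over methods with memory at most $n$.

\begin{theorem}\label{thm:memory}
There is an absolute constant $c>1$ such that, for all $n\ge1$ and $1<\chi\le\kappa$,
\[
c^{-n}\,T_n\le\frac1{1-\rho_n}\le c^{n}\,T_n,\qquad T_n=\max\big\{\sqrt\kappa,\ \kappa\,\delta^{2(n-1)}\big\}.
\]
\end{theorem}

HB and AG have $n=2$, so under every tuning their worst-case time scale is at least of order $\kappa\delta^2$. For fixed $\chi>1$, a speed-up by any power of $\kappa$ requires $n$ of order at least $\log\kappa$. Theorem \ref{thm:frac} with $h=1$ shows that this order suffices. A fixed memory $n\ge2$ can keep the time scale $O(\sqrt\kappa)$ if and only if $\delta=O(\kappa^{-1/(4n-4)})$.

\section{Mini-batch noise and expected suboptimality}\label{sec:batch}

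We now let the noise depend on the iterate, so that $\hat g_k=\nabla f(y_k)+\varepsilon_{k+1}(y_k)$.

\begin{assumption}\label{ass:batch}
The $\varepsilon_k(\cdot)$ are i.i.d.\ jointly measurable random vector fields, independent of $\xi_0$. With $x_*$ the minimizer of $f$, they satisfy, for all $x,y$,
\[
\E\,\varepsilon_k(x)=0,\qquad \E\|\varepsilon_k(x_*)\|^2\le\sigma^2,\qquad
\E\|\varepsilon_k(x)-\varepsilon_k(y)\|^2\le\tau\|x-y\|_Q^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:batch}
Let $Q$ have spectrum in $J$, and let $f$ satisfy \eqref{eq:class} with $\delta-\Delta$ in place of $\delta$, where $0<\Delta\le\delta$. Suppose Assumption \ref{ass:batch} holds with $\tau\le\Delta^2\mu T/24$. Then the method of Theorem \ref{thm:frac} has a unique stationary distribution $\pi$, and
\[
\W_2(\nu_k,\pi)\le c\,r^k\,\W_2(\nu_0,\pi)\qquad(\nu_0\in\mathcal P_2),
\]
where $c$ depends only on $\mu,L,\chi,h,\Delta$. If the method starts at rest at a point $y_0$, then
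\begin{equation}\label{eq:subopt}
\E f(y_k)-f(x_*)\le\frac{48\,\sigma^2}{\Delta^2\mu T}+\frac{8\,r^{2k}}{\Delta^2\mu(1-r)^2}\,\E\|\hat g_0\|^2 .
\end{equation}
\end{theorem}

The slack $\Delta$ is obtained by tuning the method for a slightly larger $\delta$ and the same interval $J$. For fixed $\chi$, a slack of order $1/\log\kappa$ changes $\kappa^\theta$ only by a constant factor. For constant slack, the first term in \eqref{eq:subopt} has order $\sigma^2/(\mu T)$, the usual statistical error of $T$ noisy gradients. For the model \eqref{eq:glm} with $\|\mathbf a_i\|\le R$, mini-batches of $M$ independent samples give $\tau\le4R^2/M$. The theorem then applies once $M\ge96R^2/(\Delta^2\mu T)$.

\section{Conclusion}

Momentum can speed up convergence in distribution on non-quadratic objectives under noise of any size. When the Hessian varies by a factor $\chi$, the best worst-case time scale is $\kappa^\theta$. Fractional momentum attains it, and for fixed $\chi>1$ no method with bounded memory does. AG reduces the error on the same class on the time scale $\sqrt\kappa$, so reaching equilibrium is strictly harder than reaching a neighborhood of the minimizer.

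Two questions remain open. The example in Theorem \ref{thm:exact}(b) uses degenerate noise. For Gaussian noise we rule out better bounds that are uniform over functions and initial laws, but we do not determine the asymptotic rate for a fixed function. Also, our method needs to know $\mu$, $L$ and $\chi$, and it would be useful to adapt to them.

\appendix

\section{Proofs of Results in Section \ref{sec:exact}}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
Here $c$ denotes constants that depend only on $\M,\mu,L,\chi$. For $\lambda\in J$ and $j\ge1$, let $g_j(\lambda)=CF_\lambda^{j-1}B$. Then
\[
G_\lambda(z):=\sum_{j\ge1}g_j(\lambda)z^{-j}=\frac{N(z)}{D(z)+\lambda N(z)}=\frac1{\lambda+1/K(z)} .
\]
By \eqref{eq:omit},
\begin{equation}\label{eq:gain}
|G_\lambda(z)|\le\frac1{\delta\lambda}\qquad(|z|>\rho).
\end{equation}
In particular $G_\lambda$ has no pole on $|z|=\rho$, so $\spr(F_\lambda)<\rho$ by coprimality. Since $J$ is compact, there is $\rho_1<\rho$ with $\|F_\lambda^k\|\le c\rho_1^k$ for all $\lambda\in J$. Diagonalizing $Q$ gives the same bound for $F_Q=A\otimes I_d-BC\otimes Q$. Parseval's identity and \eqref{eq:gain}, applied in each eigendirection of $Q$, show that for any vectors $q_j$ and any $t\ge\rho$,
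\begin{equation}\label{eq:parseval}
\sum_{i\le k}t^{-2i}\Big\|\sum_{j<i}g_{i-j}(Q)q_j\Big\|_Q^2\le\frac1{\delta^2}\sum_{j\le k-1}t^{-2j}\|q_j\|_{Q^{-1}}^2 .
\end{equation}

Run two chains with the same noise. Put $e_k=y_k-y_k'$ and $q_k=\nabla f(y_k)-\nabla f(y_k')-Qe_k$, so that $\|q_k\|_{Q^{-1}}\le\delta\|e_k\|_Q$. Then
\begin{align}
\xi_k-\xi_k'&=F_Q^k(\xi_0-\xi_0')-\sum_{j<k}F_Q^{k-1-j}(B\otimes I_d)q_j,\label{eq:state}\\
e_k&=e_k^0-\sum_{j<k}g_{k-j}(Q)q_j,\label{eq:output}
\end{align}
where $e_k^0=(C\otimes I_d)F_Q^k(\xi_0-\xi_0')$. Define
\[
\En_k^2=\sum_{i\le k}\rho^{-2i}\|e_i\|_Q^2,\qquad (\En^0)^2=\sum_{i\ge0}\rho^{-2i}\|e_i^0\|_Q^2 .
\]
By \eqref{eq:parseval} and \eqref{eq:output}, $\En_k\le\En^0+\En_{k-1}$, and hence $\En_k\le(k+1)\En^0$. Since $\rho_1<\rho$, we have $\En^0\le c\|\xi_0-\xi_0'\|$. Therefore $\|q_j\|\le c(j+1)\rho^j\|\xi_0-\xi_0'\|$, and \eqref{eq:state} gives the pathwise bound
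\begin{equation}\label{eq:path}
\|\xi_k-\xi_k'\|\le c(k+1)\rho^k\|\xi_0-\xi_0'\| .
\end{equation}

The Markov kernel maps $\mathcal P_p$ to itself, and by \eqref{eq:path} some power of it is a strict contraction. The unique fixed point $\pi$ of that power is stationary, and \eqref{eq:upper} follows by coupling $\nu_0$ and $\pi$ optimally. By \eqref{eq:path}, any two stationary laws agree on bounded Lipschitz functions, so $\pi$ is unique.

For \eqref{eq:rest}, let the second chain stay at rest at $y_0$ until time $1$ and then use $\varepsilon_2,\varepsilon_3,\dots$. Then $y_k'$ has the law of $y_{k-1}$. Equation \eqref{eq:output} holds with $e_0=e_0^0=0$ and $e_k^0=-g_k(Q)\hat g_0$ for $k\ge1$. By \eqref{eq:parseval}, $\En^0\le\|\hat g_0\|_{Q^{-1}}/\delta$, and now $\En_k\le k\En^0$. As $Q\succeq\mu I$, we obtain
\[
\W_p(\law(y_k),\law(y_{k-1}))\le\frac{k\rho^k}{\delta\mu}\big(\E\|\hat g_0\|^p\big)^{1/p}.
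\]
It remains to sum these bounds, using $\sum_{j>k}j\rho^j\le(k+1)\rho^{k+1}/(1-\rho)^2$.
\end{proof}

\subsection{The lower bounds}

Both lower bounds rest on the fact that a nonsymmetric linear map can agree with a gradient on a thin set.

\begin{lemma}\label{lem:interp}
Let $Q$ be symmetric with spectrum in $J$, and let $Z$ be a real matrix with $\delta_0:=\|Q^{-1/2}ZQ^{-1/2}-I\|<\delta$. Suppose $X\subset\R^d$ satisfies
\begin{equation}\label{eq:skew}
|x^TZy-y^TZx|\le\tfrac12(\delta-\delta_0)\|x-y\|_Q^2\qquad(x,y\in X).
\end{equation}
Then some $f\in\Schi$, with this $Q$, has $f(x)=\frac12x^TZx$ and $\nabla f(x)=Zx$ for all $x\in X$.
\end{lemma}

\begin{proof}
We use the extension theorem of Wells \cite{wells}; see also \cite{legruyer}. It states that values $\phi(x)$ and gradients $G(x)$, prescribed on an arbitrary subset $X$ of a Hilbert space, extend to a $C^1$ function with $\delta$-Lipschitz gradient if, for all $x,y\in X$,
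\[
\phi(y)-\phi(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac\delta4\|x-y\|^2-\tfrac1{4\delta}\|G(x)-G(y)\|^2 .
\]
Apply this in the inner product $x^TQy$, with $G(x)=Q^{-1}(Z-Q)x$ and $\phi(x)=\frac12x^T(Z-Q)x$. The left side equals $\frac12(x^TZy-y^TZx)$. The right side is at least $\frac{\delta^2-\delta_0^2}{4\delta}\|x-y\|_Q^2\ge\frac{\delta-\delta_0}4\|x-y\|_Q^2$. So an extension exists, and adding $\frac12x^TQx$ to it gives $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
Write points of $\R^3$ as $(u,w)\in\CC\times\R$, so that the state lies in $\CC^n\times\R^n$. An eigenvector $v$ of $F_\zeta$ with $Cv=0$ would be an eigenvector of $A$, which observability excludes. Hence each pair $(F_\zeta,C)$ is observable, and we normalize eigenvectors by $Cv=1$.

Suppose first that $F_\lambda$ has an eigenvalue $z$ with $|z|\ge r$ for some $\lambda\in[\mu,L]$. Take $f(x)=\frac\lambda2\|x\|^2$ and the initial states $(v,0)$ and $0$, where $v$ is the eigenvector. The means of $y_k$ and $y_k'$ are at distance $|z|^k$, which proves the claim. From now on, assume $\spr(F_\lambda)<r$ for all $\lambda\in[\mu,L]$.

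\emph{Step 1: a complex curvature.} The function $\spr(F_\zeta)$ is continuous on the convex set $\Omega^\circ$ and takes values there both below and above $r$. So the open set
\[
\{z:\ r<|z|<1,\ -1/K(z)\in\Omega^\circ\}
\]
is nonempty. Choose $z$ in it with $z/|z|$ a root of unity. Put $\zeta=-1/K(z)$ and let $F_\zeta v=zv$. Choose $\lambda\in J$ with $|\zeta-\lambda|<\delta\lambda$. Choose also a real $\lambda_0$ with $|\lambda_0-\lambda|<\delta\lambda$ such that $F:=F_{\lambda_0}$ is invertible. By coprimality, invertibility excludes at most one value. Finally, fix an integer $P>3n$ such that
\[
(z/|z|)^P=1,\qquad |z|\,p_0^{1/P}\ge r,\qquad\text{where }p_0=\tfrac14(6nP)^{-3n}.
\]
This is possible because $p_0^{1/P}\to1$ as $P\to\infty$.

\emph{Step 2: a clock.} For $a=(a_0,\dots,a_{3n-1})\in\R^{3n}$, set $a_k=0$ for $3n\le k<P$ and extend the sequence $P$-periodically. The recursion $\psi_{k+1}=F\psi_k-Ba_k$ has a $P$-periodic solution, with output
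\[
w_k=C\psi_k=-\sum_{t=0}^{3n-1}a_t\,\bar g_{k-1-t}.
\]
Here $\bar g$ is $P$-periodic, $\bar g_i=CF^ib$ for $0\le i<P$, and $b=(I-F^P)^{-1}B\neq0$.

We claim that for $i\not\equiv j\pmod P$ the linear form $a\mapsto w_i-w_j$ is not zero. Otherwise $\bar g_{i-1-t}=\bar g_{j-1-t}$ for $0\le t<3n$. Split this range of $t$ into three blocks of length $n$. Each of the two indices wraps around modulo $P$ at most once, so in some block neither does. This gives nonnegative integers $i'\ne j'$ with $CF^l(F^{i'}-F^{j'})b=0$ for $0\le l<n$. By observability, $(F^{i'}-F^{j'})b=0$. But $F^{i'}-F^{j'}$ is invertible, because $F$ is invertible and $\spr(F)<1$. This contradiction proves the claim. We can therefore fix $a$ with $|a_t|\le\sigma$ such that $w_0,\dots,w_{P-1}$ are distinct.

\emph{Step 3: the objective.} Let $Q=\lambda I_3$, $Z(u,w)=(\zeta u,\lambda_0w)$, and
\[
X=\big\{(t(z/|z|)^j,\,w_j):\ t\in[-\eta,\eta],\ 0\le j<P\big\}.
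\]
Then $\delta_0<\delta$. For two points $(u,w)$ and $(u',w')$, the left side of \eqref{eq:skew} is $2|\im\zeta|\,|\im(u\overline{u'})|$. It vanishes when the points have the same $j$. For different $j$ it is $O(\eta^2)$, while the distance between the points is bounded below. So Lemma \ref{lem:interp} applies for small $\eta>0$ and gives $f$. The reflection $(u,w)\mapsto(-u,w)$ preserves $X$ and commutes with $Z$ and $Q$. After averaging $f$ with its reflection, we may assume that $f$ is even in $u$. Then $\nabla_uf(0,w)=0$ for all $w$.

\emph{Step 4: the noise.} Let the noise act only on $w$. It is $0$ with probability $1-1/P$. Otherwise it is $\pm a_t$, with a uniform sign and a uniform $t\in\{0,\dots,3n-1\}$. It reproduces one period of the sequence $(a_k)$ with probability at least $(6nP)^{-3n}(1-1/P)^P\ge p_0$.

Start the first chain at $(\eta v,\psi_0)$. As long as the noise reproduces $(a_k)$, induction shows that $\xi_k=(\eta z^kv,\psi_k)$ and $y_k=(\eta z^k,w_k)\in X$. Start the second chain at $0$. Its $u$-component is zero at all times. Testing with the $1$-Lipschitz function $|u|$ gives
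\[
\W_1(\law(y_k),\law(y_k'))\ge\eta|z|^kp_0^{k/P+1}\ge\eta p_0\,r^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
We construct two runs that the method cannot distinguish from a run on one fixed quadratic.

Fix $\lambda_1\in J$ and distinct reals $t_0,\dots,t_k$ with $|t_i-\lambda_1|<\delta\lambda_1$. Identify a real polynomial $U$ of degree at most $k$ with the vector $(U(t_i))_i\in\R^{k+1}$. Let $\Lambda=\diag(t_i)$. If $\deg U<k$, then $\Lambda U$ is the polynomial $tU(t)$. Run the method on $\frac12U^T\Lambda U$ from $U_0=1$. For $j\le k$, the iterate $U_j$ is a random polynomial of degree at most $j$ with $U_j(0)=1$.

Let $\hat U=\E U_k$. The function $\hat U(\Psi(w))/w^k$ is holomorphic on $|w|>1$, including at $\infty$, and equals $\rho_\star^k$ at $w=1/\rho_\star$. The maximum principle gives $\max_\Omega|\hat U|\ge\rho_\star^k$; this is the Bernstein--Walsh inequality. Choose $\zeta\in\Omega^\circ$ with $|\hat U(\zeta)|>\rho_\star^k/2$, and $\lambda\in J$ with $|\zeta-\lambda|<\delta\lambda$.

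Let $\mathsf e:\R^{k+1}\to\R^2$ be the linear map $U\mapsto U(\zeta)$. For small $\eta>0$, define
\[
W=(I-\eta^2\mathsf e^T\mathsf e)^{1/2},\qquad \iota_\pm U=(\pm\eta\,U(\zeta),\,WU)\in\R^{k+3}.
\]
Both maps $\iota_\pm$ are isometries. Put
\[
Z=\diag(\zeta,W\Lambda W^{-1}),\qquad Q=\diag(\lambda I_2,\lambda_1I_{k+1}),\qquad X=\{\iota_\pm U:\deg U<k\},
\]
where $\zeta$ acts by complex multiplication. Then $Z\iota_\pm U=\iota_\pm\Lambda U$ for $\deg U<k$. As $\eta\to0$, $W\to I$ and $\delta_0$ tends to a limit smaller than $\delta$.

We check \eqref{eq:skew}. For two points with the same sign, its left side vanishes because $\Lambda$ is symmetric. For opposite signs, use
\[
(\iota_+U)^T(\iota_-V)=U^TV-2\eta^2\re\big(U(\zeta)\overline{V(\zeta)}\big).
\]
With $x=\iota_+U$ and $y=\iota_-V$, we have $x-y=(\eta(U+V)(\zeta),W(U-V))$, and so
\begin{align*}
|x^TZy-y^TZx|&=4\eta^2|\im\zeta|\,\big|\im\big(U(\zeta)\overline{V(\zeta)}\big)\big|\\
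&\le2\eta^2|\zeta|\,|(U+V)(\zeta)|\,|(U-V)(\zeta)|\le2\eta|\zeta|\,\|\mathsf eW^{-1}\|\,\|x-y\|^2 .
\end{align*}
Thus Lemma \ref{lem:interp} applies for small $\eta$. It gives $f\in\Schi$ with $f(\iota_\pm U)=\frac12U^T\Lambda U$ and $\nabla f(\iota_\pm U)=\iota_\pm\Lambda U$ for $\deg U<k$.

Start the method on $f$ at $\iota_\pm1$, with the seed of the quadratic run. By induction it sees the same values and inner products as in that run, so its iterates are $\iota_\pm U_j$ for $j\le k$. The starting points are at distance $2\eta$. The means at time $k$ are at distance $2\eta|\hat U(\zeta)|>\eta\rho_\star^k$. Since $\W_1$ dominates the distance between means, the first claim follows.

For the second claim, note that $f_R(x)=R^2f(x/R)$ belongs to $\Schi$. The run on $f_R$ from $Ry_0$ with noise $\varepsilon_j$ is $R$ times the run on $f$ from $y_0$ with noise $\varepsilon_j/R$. The coefficients are constant and $\nabla f$ is Lipschitz, so the latter run converges in $L^1$ to the noiseless one as $R\to\infty$. The strict inequality therefore persists for large $R$.
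\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Started at rest, $\M$ is a span method with $h_{k,j}=CA^{k-1-j}B$. Theorem \ref{thm:span} gives $f$ and states $\xi\neq\xi'$ whose laws after $k$ steps are at $\W_1$-distance more than $\rho_\star^k\|\xi-\xi'\|/(2\|C\|\|v_*\|)$.

By controllability and the full support of the noise, the chain reaches any nonempty open set in $n$ steps with positive probability. Hence $\pi$ has full support. Let $\pi_1$ and $\pi_2$ be $\pi$ conditioned on small balls around $\xi$ and $\xi'$. For small $t>0$, $\nu_0=\pi+t(\pi_1-\pi_2)$ is a probability measure. By Kantorovich--Rubinstein duality, $\W_1(\nu_j,\pi)$ is $t$ times the distance between the laws at time $j$ started from $\pi_1$ and $\pi_2$. Apply this with $j=0$ and $j=k$. Since the update is Lipschitz, the claim follows by shrinking the balls.
\end{proof}

\subsection{The optimal rate}

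We first record two facts about $\Omega$. Let $\Theta(\zeta)=(\mu-\zeta)/(L-\zeta)$, with $\Theta(\infty)=1$.

\begin{lemma}\label{lem:geom}
(i) Every $\zeta\in\Omega$ satisfies $|\arg\zeta|\le\varphi$, $\re\zeta\ge\mu$ and $\re(1/\zeta)\ge1/L$.

(ii) If $\zeta\notin\Omega$, then $\Theta(\zeta)\notin\{0,\infty\}$ and $|\arg\Theta(\zeta)|<\pi-\varphi$.
\end{lemma}

\begin{proof}
Part (i) holds on each disc with diameter $[(1-\delta)\lambda,(1+\delta)\lambda]\subset[\mu,L]$. For (ii), note that $\mu,L\in\Omega$. Suppose $|\arg(-\Theta(\zeta))|\le\varphi$. Then $-\Theta(\zeta)$ lies in a disc with diameter $[t,\chi t]$ for some $t>0$. Inverting the M\"obius map, $\zeta$ lies in the disc with diameter $[a,b]$, where
\[
a=\frac{\mu+Lt}{1+t},\qquad b=\frac{\mu+L\chi t}{1+\chi t}\le\chi a .
\]
Since $[a,b]\subset[\mu,L]$, this interval lies in $[(1-\delta)\lambda,(1+\delta)\lambda]$ for some $\lambda\in J$. Hence $\zeta\in\Omega$.
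\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $\rho=\rho(\M)<1$. By \eqref{eq:omit}, the function $1/\Psi^{-1}(-1/K(z))$ is holomorphic on $|z|>\rho$, is bounded by $1$, and vanishes at $\infty$. By the Schwarz lemma its modulus is at most $\rho/|z|$. Taking $z=1$ gives $\rho_\star\le\rho$.

Conversely, fix $1<t<1/\rho_\star$, and let $\Psi_l$ be the Laurent series of $\Psi$ truncated after the term $w^{-l}$. On $|w|\ge t$, the difference $\Psi_l-\Psi$ tends to zero uniformly, and $\Psi$ stays at positive distance from $\Omega$. So for large $l$, $\Psi_l$ omits $\Omega$ there. Since $\Psi$ changes sign at $1/\rho_\star$, $\Psi_l$ has real zeros $w_l\to1/\rho_\star$. Then $K(z)=-1/\Psi_l(w_lz)$ defines a momentum method with $\rho(\M)\le t/w_l$. Letting $l\to\infty$ and then $t\downarrow1$ shows that the infimum is $\rho_\star$.

By Lemma \ref{lem:geom}(ii), $S(w)=\Theta(\Psi(w))^\theta$ has positive real part on $|w|>1$. Moreover $S(\infty)=1$ and $S(1/\rho_\star)=\kappa^{-\theta}$. The Schwarz lemma for $(1-S)/(1+S)$ gives the left inequality in \eqref{eq:opt}. The right inequality follows by letting $h\downarrow0$ in Theorem \ref{thm:frac}, whose proof does not use the present theorem.
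\end{proof}

\section{Proofs of Results in Section \ref{sec:frac}}

We begin with a criterion for the family \eqref{eq:method}--\eqref{eq:param}. Let $E=\bigcup_{j=1}^m[a_j,b_j]\subset[\omega_-,\omega_+]$, and let $|E|$ be its length. For $\omega>0$, define a measure of total mass $\pi/2$ on $(0,\infty)$ by
\[
P_\omega(dt)=\frac{\omega\,dt}{\omega^2+t^2}.
\]

\begin{lemma}\label{lem:crit}
Suppose that $|E|\le3\omega_+^2$, that $225\kappa s_0e^{-\gamma mh}\le1$, and that
\begin{equation}\label{eq:phase}
P_\omega(E)+\arcsin\omega+\arcsin(s_0/\omega)<\frac\pi2-\varphi\qquad(\omega_-\le\omega\le\omega_+).
\end{equation}
Then $\rho(\M)\le r$.
\end{lemma}

\begin{proof}
The transfer function is $K(z)=\frac\alpha{z-1}\prod_j\frac{z-\beta_j'}{z-\beta_j}$. No factors cancel, because $a_1<b_1<a_2<\cdots$. Put $s=(z-r)/(z+r)$, so that $|z|>r$ corresponds to $\re s>0$. The identities
\[
\frac{s-s_0}{1-s}=\frac{z-1}{1+r},\qquad \frac{s+a_j}{s+b_j}=\frac{1+a_j}{1+b_j}\cdot\frac{z-\beta_j}{z-\beta_j'}
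\]
give
\begin{equation}\label{eq:Phi}
\frac1{K(z)}=\Phi(s):=15L\,\frac{s-s_0}{1-s}\,\Pi(s),\qquad
\Pi(s)=\prod_{j=1}^m\frac{s+a_j}{s+b_j}=\exp\Big(-\int_E\frac{dt}{s+t}\Big).
\end{equation}
By \eqref{eq:omit}, it suffices to show that for $\re s>0$ the point $-\Phi(s)$ violates one of the inequalities in Lemma \ref{lem:geom}(i).

(1) Let $|s|\ge\omega_+$, and put $x=3\omega_+\le1$. Then $|\int_E dt/(s+t)|\le|E|/\omega_+\le x$. Also $|s_0/s|\le x/3$, so $|\log(1-s_0/s)|\le x/2$. Hence $-15L/\Phi(s)=(1-1/s)e^\eta$ with $|\eta|\le3x/2$. By convexity, $|e^\eta-1|\le x(e^{3/2}-1)<3.5x$. Therefore
\[
\re\frac{-15L}{\Phi(s)}<1+\Big(1+\frac3x\Big)3.5x\le15,
\]
that is, $\re(-1/\Phi(s))<1/L$.

(2) Let $|s|\le\omega_-$. Since $a_jb_{m+1-j}=s_0$, we have $\Pi(s)\Pi(s_0/s)=\Pi(0)=e^{-\gamma mh}$. It follows that
\[
\Phi(s)\Phi(s_0/s)=225L^2s_0e^{-\gamma mh}\in(0,\mu L].
\]
Case (1) applies to $s_0/s$ and yields $\re(-\Phi(s))<\mu$.

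(3) Let $\omega=|s|\in[\omega_-,\omega_+]$. By symmetry, assume $\im s\ge0$. The factors $s$, $1-s_0/s$ and $1/(1-s)$ have nonnegative arguments, at most $\pi/2$, $\arcsin(s_0/\omega)$ and $\arcsin\omega$ respectively. Also
\[
0\le\arg\Pi(s)=\int_E\frac{\im s}{|s+t|^2}\,dt\le P_\omega(E).
\]
By \eqref{eq:phase}, $0\le\arg\Phi(s)<\pi-\varphi$. Hence $|\arg(-\Phi(s))|>\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Let $\gamma_\star=1-2\varphi/\pi$, so that $\theta=1/(1+\gamma_\star)$. Since $\gamma_\star\ge\frac2\pi\sqrt{1-\delta^2}\ge\frac2{\pi\sqrt\kappa}$, we have $25\gamma^2\kappa>1$ and $m\ge1$. The choice of $m$ gives $225\kappa s_0e^{-\gamma mh}=25\gamma^2\kappa e^{-(1+\gamma)mh}\le1$.

Define $a_j,b_j$ for all $j\in\mathbb Z$ by the same formulas. Let $\gamma'=\sinh(\gamma h/2)/\sinh(h/2)$, which lies in $[0.95\gamma,\gamma]$. Summing geometric series,
\begin{equation}\label{eq:sums}
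\sum_{j\le m}(b_j-a_j)=\gamma'\omega_+,\qquad \sum_{j\le0}(b_j-a_j)=\gamma'\omega_-,\qquad
\sum_{j>m}\Big(\frac1{a_j}-\frac1{b_j}\Big)=\frac{\gamma'}{\omega_+}.
\end{equation}
In particular $|E|\le\gamma\omega_+=3\omega_+^2$.

Next we check \eqref{eq:phase}. Let $E_\infty=\bigcup_{j\in\mathbb Z}[a_j,b_j]$. As a function of $\log\omega$, $P_\omega(E_\infty)$ is the convolution of $1/(2\cosh u)$ with the $h$-periodic indicator of $\log E_\infty$. The Fourier coefficients of this indicator have modulus at most $\gamma$. The Fourier transform of $1/(2\cosh u)$ at frequency $2\pi l/h$ is $\pi/(2\cosh(\pi^2l/h))$. Hence
\[
P_\omega(E_\infty)\le\frac{\gamma\pi}2\Big(1+4\sum_{l\ge1}e^{-\pi^2l/h}\Big)\le\frac{\gamma_\star\pi}2=\frac\pi2-\varphi .
\]
The density of $P_\omega$ is at least $1/(2\omega)$ for $t\le\omega$, and at least $\omega/(2t^2)$ for $t\ge\omega$. For $\omega\in[\omega_-,\omega_+]$, \eqref{eq:sums} therefore gives
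\[
P_\omega(E_\infty\setminus E)\ge\frac{\gamma'}{2\omega_+}\Big(\frac{s_0}\omega+\omega\Big)\ge1.4\Big(\frac{s_0}\omega+\omega\Big).
\]
Both $\omega$ and $s_0/\omega$ lie in $(0,1/3]$, where $\arcsin x<1.4x$. So \eqref{eq:phase} holds, and Lemma \ref{lem:crit} gives $\rho(\M)\le r$.

By the choice of $m$,
\begin{equation}\label{eq:emh}
e^{mh}\le e\,(25\gamma^2\kappa)^{1/(1+\gamma)} .
\end{equation}
Using $x^{-x}\le e^{1/e}$ for $x>0$, we obtain
\[
\frac1{s_0}=\frac{9e^{mh}}{\gamma^2}\le225e\,(5\gamma)^{-2\gamma/(1+\gamma)}\,T\le225\,e^{1+2/(5e)}\,T\le720\,T .
\]
As $s_0\le1/9$, it follows that $1-r\ge1.8s_0\ge1/(400T)$. Finally,
\[
0\le\frac1{1+\gamma}-\theta=\frac{5e^{-\pi^2/h}\,\gamma}{(1+\gamma)(1+\gamma_\star)}\le\frac54e^{-\pi^2/h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
\emph{Lower bound.} By Theorem \ref{thm:opt}, $1-\rho_n\le2/\sqrt\kappa$. It remains to prove that a method with memory $n$ and $\rho=\rho(\M)<1$ satisfies
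\begin{equation}\label{eq:memlow}
1-\rho\le\frac{2e^{33n}}{\kappa\,\delta^{2(n-1)}} .
\end{equation}
The right side increases with $n$, so this also covers smaller memory.

Put $s=(z-\rho)/(z+\rho)$ and $s_1=(1-\rho)/(1+\rho)$. Consider
\[
Y(s)=\Theta(-1/K(z))=\frac{D(z)+\mu N(z)}{D(z)+LN(z)} .
\]
This is a real rational function of degree $n$, with $Y(1)=1$ and $Y(s_1)=1/\kappa$. By \eqref{eq:omit} and Lemma \ref{lem:geom}(ii), on $\re s>0$ it has no zeros or poles and satisfies $|\arg Y|<\pi-\varphi$. In particular it is positive on $(0,\infty)$.

Let $z_1,\dots,z_{2n}$ be the zeros and poles of $Y$ on the Riemann sphere, listed with multiplicity by increasing modulus. For $t\in\R$, let $I(t)$ be the number of zeros minus the number of poles in $|s|<e^t$. Define
\[
\eta(t)=\sum_{i:\,z_i\ne0,\infty}e^{-|t-\log|z_i||},\qquad\text{so that}\quad\int_\R\eta\le4n .
\]
For $s=e^t$, the quantity $sY'(s)/Y(s)$ is a signed sum of the terms $s/(s-z_i)$ over finite $z_i$. Since $\re z_i\le0$, we have $|s-z_i|\ge\max\{s,|z_i|\}$. Hence $|sY'(s)/Y(s)-I(t)|\le\eta(t)$. Integrating over $[\log s_1,0]$ gives
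\begin{equation}\label{eq:jensen}
\log\kappa\le\log\frac1{s_1}+\int_{\log s_1}^0(I(t)-1)_+\,dt+4n .
\end{equation}

Now suppose that no $z_i$ has modulus $e^t$, and follow $\arg Y$ along the quarter circle from $e^t$ to $ie^t$. Write $s-z_i$ as $s(1-z_i/s)$ if $|z_i|<e^t$, and as $-z_i(1-s/z_i)$ otherwise. The argument of a factor $1-x$, with $|x|<1$ constant, changes by at most $2\arcsin|x|\le\pi|x|$. Therefore
\[
\frac\pi2I(t)-\pi\eta(t)\le\pi-\varphi .
\]
On $\{I\ge3\}$ this gives $I-1\le2(I-2)\le4\eta$. That set contributes at most $16n$ to the integral in \eqref{eq:jensen}. On $\{I=2\}$ it gives $\eta\ge\varphi/\pi\ge\delta/\pi$.

The function $I$ is a partial sum of $2n$ signs whose total is zero. It can equal $2$ only after $2,4,\dots,2n-2$ terms. So $\{I=2\}$ is a union of at most $n-1$ intervals, none with a point $\log|z_i|$ in its interior. The points of these intervals within $\log(1/\delta)$ of an endpoint have measure at most $2(n-1)\log(1/\delta)$. The other points are at distance at least $\log(1/\delta)$ from every $\log|z_i|$. The integral of $\eta$ over them is at most $4n\delta$, so their measure is at most $4\pi n$. Altogether,
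\[
\log(\kappa s_1)\le2(n-1)\log(1/\delta)+(20+4\pi)n .
\]
Since $1-\rho\le2s_1$, this proves \eqref{eq:memlow}.

\emph{Upper bound.} SGD with $\alpha=2/(\mu+L)$ has $\rho(\M)=\frac{\kappa-1}{\kappa+1}$, so $1/(1-\rho_n)\le\kappa$. This settles $n=1$. For $m=n-1\ge1$, put
\[
\Gamma=\min\Big\{\frac1{25\varphi^2},\ \frac{(25\kappa)^{1/(2m)}}2\Big\}.
\]
Since $\varphi\le\pi\delta/2$, we have $\kappa/\Gamma^m\le62^mT_n$. It suffices to show that $1/(1-\rho_n)\le225\kappa/\Gamma^m$. If $\Gamma\le1$, SGD does this.

Let $\Gamma>1$, so that $\varphi<1/5$. Use \eqref{eq:method}--\eqref{eq:param} with
\[
\omega_+=\tfrac13,\qquad e^{\gamma h}=\Gamma,\qquad e^h=(25\kappa)^{1/m}/\Gamma\ge4\Gamma .
\]
Then $s_0=\Gamma^m/(225\kappa)$, and the first two conditions of Lemma \ref{lem:crit} hold. For $\omega\in[\omega_-,\omega_+]$,
\[
P_\omega((0,\omega_-))=\arctan\frac{3s_0}\omega>\arcsin\frac{s_0}\omega,\qquad
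P_\omega((\omega_+,\infty))=\arctan3\omega>\arcsin\omega .
\]
So \eqref{eq:phase} follows once we show that $P_\omega([\omega_-,\omega_+]\setminus E)\ge\varphi$.

Let $\omega$ lie in the cell $[\omega_-e^{(j-1)h},\omega_-e^{jh}]$, where $1\le j\le m$. This cell contains $[a_j/2,2b_j]$. If $\omega\le a_j/2$, the interval $(\omega,2\omega)$ lies in the cell and misses $E$. If $\omega\ge2b_j$, the same holds for $(\omega/2,\omega)$. Each of these has mass $\arctan2-\pi/4>1/5>\varphi$. In the remaining case, $(a_j/2,a_j)$ and $(b_j,2b_j)$ have total mass at least
\[
\frac{a_j}{10\omega}+\frac\omega{10b_j}\ge\frac1{5\sqrt\Gamma}\ge\varphi .
\]
Lemma \ref{lem:crit} now gives $1-\rho(\M)\ge1-r\ge s_0$, as required.
\end{proof}

\section{Proofs of Results in Section \ref{sec:batch}}

We keep the notation $g_j$ and $G_\lambda$ from the proof of Theorem \ref{thm:exact}(a). We first bound the response to uncorrelated inputs.

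\begin{lemma}\label{lem:h2}
For the method of Theorem \ref{thm:frac},
\[
V:=\sup_{\lambda\in J}\ \lambda\sum_{j\ge1}r^{-2j}g_j(\lambda)^2\le\frac6{\delta^2\mu T}.
\]
\end{lemma}

\begin{proof}
For $\re s\ge0$ we have $|s+a_j|/|s+b_j|\ge a_j/b_j$, so $|\Pi(s)|\ge e^{-\gamma mh}$. By \eqref{eq:emh}, $e^{\gamma mh}\le5e\kappa/T$. Hence \eqref{eq:Phi} gives $|K(z)|\le2/(\mu T|z-1|)$ for $|z|\ge r$. The identity $G_\lambda=K(1-\lambda G_\lambda)$ and \eqref{eq:gain} give $|G_\lambda|\le2|K|/\delta$. Since $r\ge4/5$, we also have $|re^{it}-1|\ge|t|/2$ for $|t|\le\pi$. By Parseval's identity,
\[
\lambda\sum_{j\ge1}r^{-2j}g_j(\lambda)^2\le\frac\lambda{2\pi\delta^2}\int_\R\min\Big\{\frac1\lambda,\frac8{\mu T|t|}\Big\}^2dt=\frac{16}{\pi\delta^2\mu T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Run two chains with the same fields $\varepsilon_k(\cdot)$ and square-integrable initial states. All later states are square-integrable. Equations \eqref{eq:state} and \eqref{eq:output} hold with $q_j+d_j$ in place of $q_j$, where $d_j=\varepsilon_{j+1}(y_j)-\varepsilon_{j+1}(y_j')$. For $t\in\{r,1\}$, now define
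\[
\En_k^2=\sum_{i\le k}t^{-2i}\,\E\|e_i\|_Q^2,\qquad(\En^0)^2=\sum_{i\ge0}t^{-2i}\,\E\|e_i^0\|_Q^2 .
\]
The $d_j$ are martingale differences, so their contributions to $e_i$ are orthogonal in $L^2$. Bounding the terms in $q_j$ by \eqref{eq:parseval} and those in $d_j$ by the definition of $V$, we get
\begin{equation}\label{eq:ms}
\En_k\le\En^0+\Big(1-\frac\Delta\delta\Big)\En_k+\Big(V\sum_{j<k}t^{-2j}\,\E\|d_j\|^2\Big)^{1/2}.
\end{equation}
By Lemma \ref{lem:h2}, $\sqrt{V\tau}\le\Delta/(2\delta)$.

Take $t=r$. Since $\E\|d_j\|^2\le\tau\E\|e_j\|_Q^2$, \eqref{eq:ms} gives $\En_k\le(2\delta/\Delta)\En^0$. Inserting this in \eqref{eq:state}, and using $\rho_1<r$, gives
\[
\E\|\xi_k-\xi_k'\|^2\le c^2r^{2k}\,\E\|\xi_0-\xi_0'\|^2 .
\]
Existence and uniqueness of $\pi$, and the bound in $\W_2$, follow as in Theorem \ref{thm:exact}(a).

For a start at rest, use the delayed chain from the proof of \eqref{eq:rest}, with $d_0=0$. Then $(\En^0)^2\le\E\|\hat g_0\|^2/(\delta^2\mu)$, and so
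\[
\E\|e_k\|_Q^2\le\frac{4r^{2k}}{\Delta^2\mu}\,\E\|\hat g_0\|^2 .
\]
Let $\W_{2,Q}$ be the $2$-Wasserstein distance for the norm $\|\cdot\|_Q$. Summing the distances between consecutive laws gives
\begin{equation}\label{eq:transient}
\W_{2,Q}^2(\law(y_k),\pi^y)\le\frac{4r^{2k}}{\Delta^2\mu(1-r)^2}\,\E\|\hat g_0\|^2 .
\end{equation}

Finally, compare the chain started at rest at $x_*$ with the noiseless trajectory that stays there. Then \eqref{eq:ms} holds with $t=1$, $\En^0=0$, $e_j=y_j-x_*$ and $d_j=\varepsilon_{j+1}(y_j)$. By Minkowski's inequality, its last term is at most $\sigma\sqrt{Vk}+\sqrt{V\tau}\,\En_k$. Hence $\En_k^2/k\le4\delta^2V\sigma^2/\Delta^2$. Convergence in $\W_2$ implies convergence of second moments, so letting $k\to\infty$ yields
\begin{equation}\label{eq:floor}
\int\|y-x_*\|_Q^2\,\pi^y(dy)\le\frac{24\,\sigma^2}{\Delta^2\mu T}.
\end{equation}
By \eqref{eq:class}, $f(y)-f(x_*)\le\|y-x_*\|_Q^2$. Combining \eqref{eq:transient} and \eqref{eq:floor} with $(a+b)^2\le2a^2+2b^2$ proves \eqref{eq:subopt}.
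\end{proof}

\end{document}
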